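# When can pseudo-strata be learned? Minimax rates and the role of revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser would like to know which users buy only when shown an ad, which buy anyway, which never buy, and which are put off. These principal strata are never observed. Luo, Wu and Geng (2025) assign each user a pseudo-stratum that maximizes a misclassification reward, given the odds ratio between the two potential responses. Their guarantees require uniformly consistent estimates of the purchase probabilities. In this article we determine when such estimates are needed. For every reward matrix and every odds ratio, we find the minimax regret of learning the optimal pseudo-strata when they lie in a given VC class. There are exactly three regimes, distinguished by the convexity of the decision regions. The most probable stratum can always be learned at the root-$n$ rate, with no assumption on the purchase probabilities. For a generic reward, learning from purchases alone is impossible without smoothness. With smoothness $\beta$ in $m$ covariates, the rate is $n^{-\min\{1/2,\,4\beta/(4\beta+m)\}}$. Revenue that separates two strata restores the root-$n$ rate for every reward, under a linear outcome model and a rank condition. Finally, we determine the rate for the most probable stratum with any number of treatments and response levels.

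## 1 Introduction

### 1.1 Background and Main Contributions

An advertising platform sees whether a user buys with an ad or without one, but never both. The pair of potential responses sorts users into always, never, persuadable and discouraged buyers, the principal strata of Frangakis and Rubin (2002). Luo, Wu and Geng (2025), henceforth LWG, treat the recovery of these strata as a classification problem. They score each guess by a misclassification reward and seek the best covariate-based guess, the optimal *pseudo-stratum*. A known odds ratio identifies the strata probabilities, and LWG estimate the optimal rule by plugging in fitted models.

Their guarantees assume that the fitted purchase probabilities converge uniformly. Ordinary classification needs nothing of the kind. If the best rule lies in a VC class, it can be learned at the rate $n^{-1/2}$, however irregular the class probabilities are. This matters for the high-dimensional and hashed covariates of advertising data. Here, however, the labels are never seen, and their probabilities are nonlinear functions of the observable ones. It is therefore unclear whether pseudo-strata can be learned without first learning the purchase probabilities, and what revenue contributes.

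We make four contributions.

- (i) We show that the most probable stratum is the corner of the unit square nearest to the pair of purchase probabilities, in a quadratic norm fixed by the odds ratio. This gives an observable loss and a root-$n$ classifier that uses no model for purchases (Theorem 1).
- (ii) We sort all reward matrices into three types and give matching upper and lower bounds on the regret for each type, at every smoothness (Theorem 2). The reward of LWG is generically of the hardest type.
- (iii) We prove that revenue can turn an unlearnable problem into a root-$n$ problem (Theorem 3).
- (iv) For any number of treatments and response levels, we characterize the dependence structures under which the most probable stratum can be learned without smoothness. We find the minimax rate for all the others (Theorem 4).

### 1.2 Related Work

The odds ratio model goes back to Plackett (1965). It is used for principal stratification by Tong et al. (2025), LWG and Chen et al. (2026), among others. Kennedy et al. (2020) classify compliers by plug-in rules under monotonicity, where the strata probabilities are linear in the observable ones. Root-$n$ policy learning (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) rests on the same linearity. Ben-Michael et al. (2024) and Zhang et al. (2026) learn policies for partially identified counterfactual utilities, with bounds that involve auxiliary estimators. Koch and Imai (2025) show that, without cross-world assumptions, risk differences are identifiable exactly for losses that are additive in the potential outcomes. Under a known odds ratio every reward is identifiable, and we ask which ones can be learned. Additive rewards can, but so can classification accuracy, which is not additive.

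Several of our tools come from elsewhere. Fienberg and Gilbert (1970) showed that $2\times2$ tables with a given odds ratio form a doubly ruled quadric. Convex level sets are necessary for elicitation (Osband, 1985) and for calibration (Noarov and Roth, 2023), and Nueve et al. (2024) study low-dimensional surrogates for the mode. Our lower bounds use the random perturbations of Birgé and Massart (1995), Robins and Ritov (1997) and Robins et al. (2009). The exponent $4\beta/(4\beta+m)$ is familiar from that literature on functional estimation. Our upper bounds adapt multiresolution estimators of cubic functionals (Kerkyacharian and Picard, 1996; Tchetgen et al., 2008), selection by pairwise comparison (Devroye and Lugosi, 2001), and chaining of robust means (Bartl and Mendelson, 2025). The revenue scores invert the mixture equation of Ding et al. (2011) and Wang et al. (2017), in the manner of unbiased losses for noisy labels (Natarajan et al., 2013).

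Unlike this work, we characterize which rules for classifying latent strata can be learned, and at what rate.

## 2 Notation and Setup

We observe $n$ independent copies of $(X,Z,S,Y)$: covariates, a binary ad exposure, a binary purchase, and revenue. Here $S=S_Z$ and $Y=Y_Z$ for potential purchases $S_z$ and revenues $Y_z$, and $Y_z=0$ when $S_z=0$. The stratum is $G=(S_0,S_1)\in\{00,01,10,11\}$. Write $\pi_g(X)=\operatorname{pr}(G=g\mid X)$, $e_z(X)=\operatorname{pr}(S_z=1\mid X)$ and $e=(e_0,e_1)$.

**Assumption 1 (Randomization).** $Z\perp\!\!\!\perp(S_0,S_1,Y_0,Y_1)\mid X$, and $p_z(X)=\operatorname{pr}(Z=z\mid X)$ is known and at least $p_{\min}>0$.

**Assumption 2 (Odds ratio).** $\pi_{00}\pi_{11}=\theta\,\pi_{01}\pi_{10}$ for a known $\theta\in(0,\infty)$.

Under Assumption 1, the scores $T_z=\mathbb I(Z=z)S/p_z(X)$ satisfy $\mathbb E(T\mid X)=e(X)$, where $T=(T_0,T_1)$. Under Assumption 2,
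$$(\pi_{00},\pi_{01},\pi_{10},\pi_{11})=(1-e_0-e_1+\kappa,\ e_1-\kappa,\ e_0-\kappa,\ \kappa),$$
where $\kappa=\kappa(e)$ is the root of
$$Q(e,t)=t(1-e_0-e_1+t)-\theta(e_0-t)(e_1-t)$$
in the interval $[\max(0,e_0+e_1-1),\min(e_0,e_1)]$. On this interval $\partial_tQ\ge\min(1,\theta)$. Hence the root is unique, and $\kappa$ is analytic on a neighborhood of the square $[0,1]^2$.

A *reward matrix* gives the payoff $\mathcal R(a\mid g)$ of assigning label $a$, from a finite set, to a user in stratum $g$. Put $h_a(e)=\sum_g\mathcal R(a\mid g)\pi_g(e)$. A classifier $f$ has value and regret
$$V(f)=\mathbb E\,\mathcal R\{f(X)\mid G\},\qquad \operatorname{Reg}(f)=\mathbb E\max_a h_a\{e(X)\}-V(f).$$
The value $V$ is the average misclassification reward of LWG. The choice $\mathcal R(a\mid g)=\mathbb I(a=g)$ gives classification accuracy. With $\mathcal L_{z,g}(X)=\mathbb E(Y_z\mid G=g,X)$ and known costs $c_z$, the matrix of LWG is
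$$\mathcal R(a\mid g)=\mathbb E\{\mathcal L_{\rho(a,X),g}(X)-c_{\rho(a,X)}(X)\mid G=g\},\qquad \rho(a,\cdot)=\mathbb I(\mathcal L_{1,a}-c_1\ge\mathcal L_{0,a}-c_0).\tag{1}$$
Until Section 5 the matrix is fixed and given to the learner.

Merge labels with identical rows. Define the margin $\gamma_a=\min_{l\ne a}(h_a-h_l)$ and the set $U_a=\{e\in[0,1]^2:\gamma_a(e)>0\}$. The closure $D_a$ of $U_a$ is the *decision region* of $a$. Ties are nowhere dense (Lemma S1), so these regions cover the square. We discard labels with empty regions and assume that at least two remain.

A class $\mathcal F$ of classifiers has *dimension* $v\ge1$ if each family $\{f^{-1}(a):f\in\mathcal F\}$ has VC dimension at most $v$. It is *well specified* if some $f^*\in\mathcal F$ has $e(X)\in D_{f^*(X)}$ almost surely. When ties have probability zero, this says that $\mathcal F$ contains the optimal pseudo-strata. We take $\mathcal F$ countable and allow optimization errors of $n^{-1/2}$. Sample averages are written $\mathbb P_n$.

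## 3 Learning the Most Probable Stratum

Identify each stratum with a corner of the square. Let $\tau=(\theta-1)/(\theta+1)$ be Yule's coefficient of association, and define
$$\|u\|_\tau^2=u_0^2+u_1^2-\tau u_0u_1.$$
In this section $\theta$, and hence $\tau$, may be any known function of $X$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the reward is classification accuracy.*

*(a) If $g^*$ is a most probable stratum at $e$, then for every stratum $g$,*
$$\pi_{g^*}-\pi_g\ \le\ \|g-e\|_\tau^2-\|g^*-e\|_\tau^2\ \le\ 3(\pi_{g^*}-\pi_g).$$
*In particular, the most probable strata are exactly the corners nearest to $e$.*

*(b) Let $\hat f$ minimize $\mathbb P_n\|f(X)-T\|^2_{\tau(X)}$ over a class $\mathcal F$ of dimension $v$. Then, for a universal constant $C$,*
$$\mathbb E\operatorname{Reg}(\hat f)\le3\inf_{f\in\mathcal F}\operatorname{Reg}(f)+\frac{C}{p_{\min}}\sqrt{v/n}.$$

Theorem 1 reduces the classification of unobserved strata to ordinary cost-sensitive classification. The bound does not depend on the odds ratio, on the covariate law, or on the regularity of $e_0$ and $e_1$. Although $\pi_g$ is a nonlinear function of $e$, the boundaries between the four decision regions are straight.

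**Remark 1.** The best classifier can be learned even though its accuracy cannot. Without restrictions on $e$, no estimator based on $(X,Z,S)$ is uniformly consistent for $V(f^*)$, even when $f^*$ is known and constant. See Section S3.

## 4 Minimax Results for General Rewards

### 4.1 Three Types of Reward

We say that a reward matrix is of

- *type I* if every decision region is convex;
- *type II* if it is not of type I, but every connected component of every region is convex;
- *type III* otherwise.

Let $X$ have a known density on $[0,1]^m$, bounded away from zero and infinity. For $\beta>0$, require the derivatives of $e_0$ and $e_1$ of order $\lceil\beta\rceil-1$ to be Hölder with exponent $\beta-\lceil\beta\rceil+1$ and a fixed positive constant. For $\beta=0$, require only measurability. Define
$$\mathfrak M_n(\beta)=\inf_{\hat f}\ \sup_e\ \mathbb E\operatorname{Reg}(\hat f),\qquad r=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+m}\Big\}.$$
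The supremum is over all such $e$ for which $\mathcal F$ is well specified. The infimum is over all procedures based on $(X_i,Z_i,S_i)_{i\le n}$, whose output need not lie in $\mathcal F$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $\mathcal F$ has finite dimension $v$ and contains the constant classifiers. As $n\to\infty$, $\mathfrak M_n(\beta)$ has the following exact order.*

| Reward | $\beta=0$ | $\beta>0$ |
|---|---|---|
| Type I | $n^{-1/2}$ | $n^{-1/2}$ |
| Type II | $1$ | $n^{-1/2}$ |
| Type III | $1$ | $n^{-r}$ |

*For type I, the upper bound is $C\sqrt{v/n}$, with $C$ depending only on $(\mathcal R,\theta,p_{\min})$, and it holds for every covariate law, known or not.*

Thus pseudo-strata can be learned from purchases without smoothness if and only if the decision regions are convex. The negative statements hold even if the learner is told that one of two constant classifiers is optimal. For type III, root-$n$ learning is possible exactly when $\beta\ge m/4$. For every $\beta>0$, all three rates are faster than $n^{-\beta/(2\beta+m)}$, the regret bound obtained by plugging in a rate-optimal estimate of $e$.

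The obstruction also affects categorical covariates. If $X$ is uniform on $N$ values and the reward is not of type I, Lemma S4 shows that the worst-case regret stays bounded away from zero while $n\le c\sqrt N$. The type I bound does not involve $N$.

### 4.2 Determining the Type

The next criterion shows that type III is the generic case.

**Proposition 1.** *The reward is of type III if every difference $d$ of two distinct rows satisfies*
$$d_{00}+d_{11}\ne d_{01}+d_{10}\qquad\text{and}\qquad\theta\,d_{00}d_{11}\ne d_{01}d_{10}.\tag{2}$$

All three types occur. Let $t\in(0,1)$.

- (i) *Most probable stratum.* This is type I by Theorem 1. Additive rewards are also type I, since every $h_a-h_b$ is then affine.
- (ii) *Causal attribution.* Deciding whether the probability of necessity $\pi_{01}/e_1$ exceeds $t$ is type I. To see this, put $h=(1-t)\pi_{01}-t\pi_{11}$ and $h'=(1-t)\pi_{00}-t\theta\pi_{10}$. In the open square $h'=h\pi_{00}/\pi_{01}$. So $h$ has the sign of $h+h'/(1-t+t\theta)$, which is affine in $e$.
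- (iii) *Persuadable or not.* Deciding whether $\pi_{01}>t$ has $d=(-t,1-t,-t,-t)$ and is type III for every $\theta$. This two-label problem is therefore harder than the four-label problem in (i).
- (iv) *The reward of LWG.* Take zero costs, as in their simulations, and let $\pi_g(X)$, $\mathcal L_{1,01}(X)$ and $\mathcal L_{0,10}(X)$ be positive. Labels $00$ and $01$ always treat, and label $10$ never does. Row $11$ either repeats one of these two rows or lies strictly between them in columns $01$ and $10$. Every difference of distinct rows thus has $d_{00}=0$ and $d_{01}d_{10}\ne0$. The matrix is type III unless one of at most three differences satisfies $d_{11}=d_{01}+d_{10}$.
- (v) *A type II reward.* Let $\theta=1$, so that every bilinear function of $e$ comes from a row. Take $h_1=0$, $h_2=(3e_0-1)(2-3e_1)$ and $h_3=(3e_1-1)(2-3e_0)$. Then $D_1=[0,\frac13]^2\cup[\frac23,1]^2$, while $D_2$ and $D_3$ are convex pentagons.

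## 5 Estimation with Revenue

### 5.1 Estimation Procedure

If the $\pi_g(X)$ and the reward matrix were known, revenue data could not improve a covariate-based classifier. We now show that revenue can nevertheless decide whether the classifier is learnable. In this section the covariate law is unknown and $e$ need not be smooth.

**Assumption 3 (Informative revenue).** For known constants $M,\delta>0$:

- (i) $|Y|\le M$, and $\mathcal L_{1,g}(x)=\mu_{1,g}^\top q(x)$ for $g\in\{01,11\}$, where $q(x)\in\mathbb R^\nu$ is known and $|q(x)|,|\mu_{1,g}|\le M$.
- (ii) There are known covariate values $x_1,\dots,x_{2\nu}$, each of probability at least $\delta$, such that the matrix $H$ with rows $\{\pi_{11}(x_j)q(x_j)^\top,\ \pi_{01}(x_j)q(x_j)^\top\}$ has smallest singular value at least $\delta$.
- (iii) The contrast $\mathcal D(x)=\mathcal L_{1,11}(x)-\mathcal L_{1,01}(x)$ satisfies $|\mathcal D(x)|\ge\delta$ for all $x$.

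Part (i) covers the additive model of LWG when its nonparametric component depends on a covariate with finitely many values. Part (ii) is a version of their rank condition, placed on a few common covariate values. The rest of the population may form an arbitrarily long tail. Part (iii) is an additional condition: always buyers and persuadable buyers spend different amounts on average.

Since $\mathbb E(Y\mid Z=1,X)=e_1\mathcal L_{1,01}+\pi_{11}\mathcal D$, the scores
$$\Lambda_{11}=\frac{Z\{Y-S\mathcal L_{1,01}(X)\}}{p_1(X)\mathcal D(X)},\quad\Lambda_{01}=T_1-\Lambda_{11},\quad\Lambda_{10}=T_0-\Lambda_{11},\quad\Lambda_{00}=1-T_0-T_1+\Lambda_{11}$$
satisfy $\mathbb E(\Lambda_g\mid X)=\pi_g(X)$. Revenue thus makes the strata probabilities linear in the data. The procedure has four steps.

- *Step 1.* On half of the sample, estimate $e(x_j)$ and $y_j=\mathbb E(Y\mid Z=1,X=x_j)$ by cell averages. Form $\hat H$ using $\kappa$, and minimize $|\hat H\mu-\hat y|$ subject to the bounds in (i).
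- *Step 2.* Move each fitted value $\hat{\mathcal D}(x)$ to the nearest number of modulus at least $\delta$. Form the scores $\hat\Lambda_g$ on the other half.
- *Step 3.* If the reward is (1) and hence unknown, estimate it by
$$\hat{\mathcal R}(a\mid g)=\frac{\mathbb P_n\big[\hat\Lambda_g\{\hat{\mathcal L}_{\hat\rho(a,X),g}(X)-c_{\hat\rho(a,X)}(X)\}\big]}{\max(\mathbb P_n\hat\Lambda_g,\delta)},$$
after repeating Step 1 in the control arm. Otherwise put $\hat{\mathcal R}=\mathcal R$.
- *Step 4.* Let $\hat f$ maximize $\mathbb P_n\sum_g\hat{\mathcal R}\{f(X)\mid g\}\hat\Lambda_g$ over $\mathcal F$.

### 5.2 Convergence Rate

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\mathcal F$ have dimension $v$. It need not be well specified.*

*(a) For every known reward matrix,*
$$\mathbb E\Big\{\sup_{f\in\mathcal F}V(f)-V(\hat f)\Big\}\le C\sqrt{v/n},$$
*where $C$ depends only on $\mathcal R$, $\theta$, $\nu$ and the constants in the assumptions.*

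*(b) For the unknown reward (1), suppose also that Assumption 3(i)–(ii) holds in the control arm with strata $10$ and $11$, that $|c_z|\le M$ and $\operatorname{pr}(G=g)\ge\delta$, and that $\mathcal L_{1,a}(X)-\mathcal L_{0,a}(X)-c_1(X)+c_0(X)$ has density at most $M$ for $a\ne00$. Then $\mathbb E\max|\hat{\mathcal R}-\mathcal R|\le Cn^{-1/2}$, and the bound in (a) holds.*

*(c) For every reward not of type I, there is a family of laws satisfying Assumptions 1–3 with common constants, and a well-specified class of two classifiers, on which every procedure that ignores $Y$ has worst-case regret bounded away from zero for all $n$.*

Parts (a) and (c) give a precise sense to LWG's idea that revenue helps to learn strata. Part (b) attains the rate of their Theorem 3 without assuming any convergence rate for $\hat e_z$. Condition (iii) cannot simply be dropped: if $Y=S$, revenue adds nothing and the lower bound applies to all procedures.

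## 6 Several Treatments and Response Levels

Now let there be $K\ge2$ arms, and let each $S_z$ take finitely many values, at least two. The stratum is $G=(S_1,\dots,S_K)$. Knowing all odds ratios, including those of higher order, means that
$$\pi_g(x)=\Theta(g)\prod_{z=1}^Ku_z(g_z,x)$$
for a known positive function $\Theta$ and unknown positive functions $u_z$. Let $e(x)$ collect the marginal response probabilities. We require all of them to be at least $\epsilon_0$, a sufficiently small positive constant. Define decision regions and $\mathfrak M_n(\beta)$ as before.

Call $\Theta$ *paired* if
$$\log\Theta(g)=\sum_z\alpha_z(g_z)+\sum_{\{z,z'\}}\eta_{zz'}g_zg_{z'},$$
where the last sum runs over disjoint pairs of arms with binary responses and may be empty.

**Theorem 4.** *Suppose Assumption 1 holds for the $K$ arms, the reward is classification accuracy, and $\mathcal F$ has finite dimension and contains the constant classifiers. For every $\beta\ge0$, $\mathfrak M_n(\beta)$ has exact order $n^{-1/2}$ if $\Theta$ is paired, and $n^{-r}$ otherwise.*

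Since $r=0$ when $\beta=0$, Theorem 4 marks the exact reach of Theorem 1. Learning without smoothness fails as soon as one arm interacts with two others, or a response with three levels interacts with anything.

## 7 Discussion

A known odds ratio identifies the optimal pseudo-strata for every reward, but the shape of the decision regions determines whether they can be learned. For the most probable stratum and for attribution, purchases suffice and no purchase model is needed. For a generic reward they do not, and either smoothness or informative revenue restores learnability.

Our results are theoretical and have three limitations. The assignment probabilities are known. The upper bounds for types II and III use a known covariate law, which suits a platform that records all users and experiments on a few. The rates are worst-case rates without a margin condition. Relaxing each of these is left for future work.

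# Supplementary Material

Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or on the unknown law. We use two standard facts about a class of dimension $v$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Under any law, it has an $\epsilon$-net of size at most $(C/\epsilon)^{Cv}$ for the distance $\operatorname{pr}(f\ne f')^{1/2}$. Consequently, for any bounded function $\psi$ of an observation $O$ and two labels,
$$\mathbb E\sup_{f,f'\in\mathcal F}\big|(\mathbb P_n-\mathbb E)\psi\{O,f(X),f'(X)\}\big|\le C\|\psi\|_\infty\sqrt{v/n}.\tag{S1}$$
In both facts $C$ depends only on the number of labels.

## S1 The proof of Theorem 1

(a) Replacing $S_z$ by $1-S_z$ in one arm changes the signs of $\tau$ and of one coordinate of $g-e$, so it preserves all four distances. We may therefore take $g^*=11$. Write $\ell_g=\|g-e\|_\tau^2$. Direct expansion gives
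$$\ell_{00}-\ell_{11}=(2-\tau)(e_0+e_1-1)=(2-\tau)(\pi_{11}-\pi_{00}),$$
$$\ell_{01}-\ell_{11}=2e_0-1+\tau(1-e_1)=\pi_{11}-\pi_{01}+(1+\tau)\pi_{10}-(1-\tau)\pi_{00}.$$
Assumption 2 reads $(1-\tau)\pi_{00}\pi_{11}=(1+\tau)\pi_{01}\pi_{10}$. Eliminating $\pi_{00}$,
$$\ell_{01}-\ell_{11}=(\pi_{11}-\pi_{01})\Big\{1+(1+\tau)\frac{\pi_{10}}{\pi_{11}}\Big\}.$$
Both multipliers lie in $[1,3]$, because $|\tau|\le1$ and $\pi_{10}\le\pi_{11}$. The case $g=10$ is symmetric.

(b) Let $L(f)=\mathbb E\{\ell_{f(X)}-\min_g\ell_g\}$. By (a), $\operatorname{Reg}\le L\le3\operatorname{Reg}$. The quantity $\|g-T\|_\tau^2-\|T\|_\tau^2$ is affine in $T$ and bounded by $C/p_{\min}$. At $g=f(X)$, its mean is therefore $L(f)$ plus a term free of $f$. By (S1), $\mathbb EL(\hat f)\le\inf_{\mathcal F}L+Cp_{\min}^{-1}\sqrt{v/n}$. ∎

## S2 The decision regions and the proof of Proposition 1

### S2.1 Pairwise boundaries

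**Lemma S1.** *For $a\ne b$ there is a nonzero polynomial $F_{ab}$ of degree at most two with the following properties. Near each zero of $h_a-h_b$ in the square, $h_a-h_b$ equals $F_{ab}$ times a smooth nonvanishing function. The polynomial and its gradient vanish together at no more than one point. If the row difference satisfies (2), then $F_{ab}$ defines a nonsingular conic. Otherwise its real zeros lie on at most two lines.*

*Proof.* Let $d$ be the row difference and $\iota=d_{00}-d_{01}-d_{10}+d_{11}$. Then $h_a-h_b$ is $\iota\kappa$ plus an affine function. If $\iota=0$, take $F_{ab}=h_a-h_b$. It is nonzero because its values at the corners are the $d_g$.

Otherwise write $h_a-h_b=\iota(\kappa-t^*)$ with $t^*$ affine, and set
$$F_{ab}(e)=Q\{e,t^*(e)\}=(t^*-\kappa)\{\partial_tQ(e,\kappa)+(1-\theta)(t^*-\kappa)\}.$$
The second factor is positive near any zero of the first.

The homogenization of $F_{ab}$ is the restriction to the hyperplane $d^\perp\subset\mathbb R^4$ of the nondegenerate form $\pi_{00}\pi_{11}-\theta\pi_{01}\pi_{10}$. Such a restriction has rank three if the dual form $d_{00}d_{11}-\theta^{-1}d_{01}d_{10}$ is nonzero, and rank two otherwise. Rank three gives a nonsingular conic. Rank two gives a product of two nonproportional complex linear forms, which has one singular point in the projective plane. ∎

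Fix a finite collection of distinct lines and nonsingular conics covering the zeros of all the $F_{ab}$. Let $B$ be the set of points of the open square that lie in two or more regions. Removing $B$ disconnects the open square, so $B$ is infinite.

Call $e^\circ\in B$ *regular* if it lies on just one curve $\{F=0\}$ of the collection, and no $F_{ab}$ vanishes there together with its gradient. Distinct curves meet finitely often, so all but finitely many points of $B$ are regular. Near a regular point, each difference $h_l-h_{l'}$ is either nonvanishing or a nonvanishing multiple of $F$. Hence there are labels $a\ne b$ such that, near $e^\circ$,
$$\gamma_a\ge cF\ \text{ where }F\ge0,\qquad\gamma_b\ge-cF\ \text{ where }F\le0.\tag{S2}$$

### S2.2 Type III

**Lemma S2.** *For a type III reward there are labels $a\ne b$, a vector $w$, and a curve $y(t)=e^\circ+tu+t^2u'$ with $e^\circ$ in the open square, such that for all small $t\ge0$,*
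$$\gamma_b\{y(t)\}\ge ct^2,\qquad\gamma_a\{y(t)\pm tw\}\ge ct^2.\tag{S3}$$
*For types I and II, every region is a finite union of convex polygons.*

*Proof.* Every reward falls into one of two cases.

*Case 1: some regular point $e^\circ$ lies on a conic $\{F=0\}$.* Let $w$ be tangent to the conic there. A nonsingular conic contains no line, so $\lambda=w^\top\nabla^2F\,w/2\ne0$. Choose the sign of $F$ so that $\lambda>0$. Take $u=0$, and take $u'$ with $\nabla F(e^\circ)^\top u'=-\lambda/2$. Then
$$F\{y(t)\}=-\lambda t^2/2+O(t^3),\qquad F\{y(t)\pm tw\}=\lambda t^2/2+O(t^3),$$
and (S2) gives (S3). The points $y(t)\pm tw$ are joined through $e^\circ$ within $D_a$, and their midpoint is outside $D_a$. So Case 1 forces type III.

*Case 2: no regular point lies on a conic.* Then finitely many lines cover $B$. They cut the open square into convex faces. Each face is connected and misses $B$, so it lies in one region and meets no other. Thus each region is a finite union of convex polygons. This proves the last assertion.

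Suppose now that the reward is of type III. By the Tietze–Nakajima theorem (Valentine, 1964), a closed, connected and locally convex subset of the plane is convex. So some $D_a$ fails to be locally convex at a point $e^\circ$. Near that point each $D_l$ coincides with $e^\circ+\mathcal K_l$, where $\mathcal K_l$ is a finite union of closed sectors. The cone $\mathcal K_a$ is not convex, while $\bigcup_l\mathcal K_l$ is.

We can therefore choose $u_+,u_-$ in the interior of $\mathcal K_a$ whose midpoint $u$ is outside $\mathcal K_a$, and hence in some $\mathcal K_b$. The condition on $(u_+,u_-)$ is open. So we may also require that none of the three vectors is a zero of the leading Taylor form at $e^\circ$ of any difference $h_l-h_{l'}$. By Lemma S1 these forms have degree at most two. Every difference thus has modulus at least $ct^2$ along the three rays. This gives (S3) with $u'=0$ and $w=(u_+-u_-)/2$.

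It remains to show that $e^\circ$ is interior. The leading form of $h_a-h_b$ is positive at $u_\pm$ and negative at their midpoint, so it is quadratic. Suppose $e^\circ$ lay on a side of the square, say one where $e_0$ is constant. Along that side $\kappa$ is affine, so the form is the $e_0$-coordinate times a linear form. That coordinate has the same strict sign at $u_+$, $u_-$ and $u$. The linear form would then have one sign at $u_\pm$ and the opposite sign at their midpoint, which is impossible. ∎

*Proof of Proposition 1.* Under (2), the collection of curves can be taken to consist of conics only. A regular point exists, so Case 1 applies. ∎

### S2.3 Types I and II

Call the components of the regions *pieces*. For types I and II, they are finitely many convex polygons with disjoint interiors.

**Lemma S3.** *For types I and II there are affine functions $W_{PP'}=-W_{P'P}$, indexed by pairs of pieces, such that $W_{PP'}\ge h_a-h_b$ on $P$ whenever $P\subset D_a$ and $P'\subset D_b$.*

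*Proof.* If $a=b$, take zero. Otherwise let $h=h_a-h_b$, so that $h\ge0$ on $P$ and $h\le0$ on $P'$. It suffices to find an affine $\ell$ with
$$\ell\ge0\text{ on }P,\qquad\ell\le0\text{ on }P',\qquad h=0\text{ on }(P\cup P')\cap\{\ell=0\}.$$
Indeed, on each polygon $|\ell|$ is at least a constant times the distance to the face on which it vanishes, or is bounded below if there is no such face. Since $h$ is Lipschitz, a large multiple of $\ell$ then serves for both orders of the pair.

If $P$ and $P'$ are disjoint, separate them strictly. If they share a segment, use its line: $h$ vanishes on the segment and, being analytic, on the whole chord of the square. If they meet only at a common vertex, use a separating line that touches each only there.

In the remaining case, up to symmetry, $P\cap P'$ is a single point $e^\circ$ in the relative interior of an edge of $P$. Let $\{\ell=0\}$ be the line of that edge, with $\ell\ge0$ on $P$. This line separates the two pieces, and so $e^\circ$ is in the open square. Let $P_1$ and $P_2$ be other pieces that share with $P$ short segments of the edge ending at $e^\circ$, one on each side of $e^\circ$. Their labels $a_1,a_2$ differ from $a$, and both functions $h_a-h_{a_i}$ vanish on the chord.

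Suppose both functions were affine, and hence multiples of $\ell$. Each $a_i$ is optimal somewhere in $\{\ell<0\}$, so the multiples would agree. Then $a_1=a_2$, and $P_1=P_2$ because both contain $e^\circ$. But then $P\cup P_1$ is a neighborhood of $e^\circ$. This forces $P'=P_1$, contradicting $P\cap P'=\{e^\circ\}$.

So one of the two functions has a nonzero coefficient on $\kappa$. Since it vanishes on the chord, $\kappa$ is affine there, and so is $h$. As $h$ is nonnegative on the edge and zero at an interior point of it, $h$ vanishes on the chord. ∎

## S3 The proof of Theorem 2: lower bounds

The next lemma holds for any covariate law and any number of arms and levels.

**Lemma S4.** *Let $\bar e(x)$ have all response probabilities bounded away from zero. Let $\psi_1,\psi_2,\dots$ be finitely many functions with disjoint supports, such that $e_\lambda=\bar e+\sum_j\lambda_j\psi_j$ is a valid vector of response probabilities for all signs $\lambda_j$. Suppose that, for labels $a\ne b$ and a function $\omega\ge0$,*
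$$\gamma_b(\bar e)\ge\omega,\qquad\gamma_a(e_\lambda)\ge\omega\ \text{ for all }\lambda.$$
*If $n^2\sum_j(\mathbb E|\psi_j(X)|^2)^2$ is below a small constant, then every procedure based on $(X,Z,S)$ has expected regret at least $\mathbb E\omega(X)/4$ under $\bar e$ or under some $e_\lambda$.*

*Proof.* The likelihood of one observation is affine in $e$. The likelihood ratio of $e_\lambda$ to $\bar e$ is therefore $1+\sum_j\lambda_j\xi_j$. The $\xi_j$ have disjoint supports, mean zero and variances $\sigma_j^2\le C\,\mathbb E|\psi_j|^2$. Take independent uniform sign vectors $\lambda,\lambda'$. The chi-squared divergence between the sample laws under the mixture and under $\bar e$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_j\lambda_j\lambda_j'\sigma_j^2\Big)^n\le\prod_j\cosh(n\sigma_j^2)\le\exp\Big(\frac{n^2}2\sum_j\sigma_j^4\Big)\le2.$$
The total variation distance is thus at most $1/2$.

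Put $A(f)=\mathbb E[\omega(X)\mathbb I\{f(X)\ne b\}]$. The regret of $f$ is at least $A(f)$ under $\bar e$, and at least $\mathbb E\omega-A(f)$ under each $e_\lambda$. The expected regrets under $\bar e$ and under the mixture therefore sum to at least $\mathbb E\omega/2$. ∎

In each construction below, $e$ takes all its values in a single region, so $\mathcal F$ is well specified. Divide $[0,1]^m$ into $N^m$ cubes of side $1/N$.

*All types.* At a regular point, take the two constant functions $e^\circ\pm cn^{-1/2}\nabla F(e^\circ)$. For small $c$, their sample laws are within total variation $1/2$. By (S2) their optimal labels differ, with margins of order $n^{-1/2}$. The last step of Lemma S4 gives $\mathfrak M_n(\beta)\ge cn^{-1/2}$.

*Types II and III, $\beta=0$.* Some closed set $D_a$ is not convex, so it contains two points whose midpoint lies outside it. Since $\bigcup_lU_l$ is dense, a small perturbation gives interior points $\bar e\pm w\in U_a$ and $\bar e\in U_b$ with $b\ne a$. Let $\psi_j$ be $w$ times the indicator of the $j$th cube. For $N$ large enough, Lemma S4 applies with a positive constant $\omega$ that does not depend on $n$. The same construction, with single values in place of cubes, proves the statement about categorical covariates.

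*Type III, $\beta>0$.* Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. Let $\Phi_j$ be its rescaled copy on the $j$th cube, and let $\Phi=\sum_j\Phi_j$. With $y$ and $w$ from Lemma S2, take
$$N=\lceil n^{2/(4\beta+m)}\rceil,\qquad t=c_0N^{-\beta},\qquad\bar e=y(t\Phi),\qquad\psi_j=t\Phi_jw.$$
For small $c_0$, the functions $\bar e$ and $e_\lambda$ satisfy the Hölder condition, and
$$n^2\sum_j(\mathbb E|\psi_j|^2)^2\le Cn^2t^4N^{-m}\le Cc_0^4.$$
By (S3), Lemma S4 applies with $\omega=ct^2\Phi^2$. Hence $\mathfrak M_n(\beta)\ge ct^2\ge cn^{-4\beta/(4\beta+m)}$. ∎

*Proof of Remark 1.* By the proof of Lemma S1, $\kappa$ is not affine on any open set. So there are interior points $\bar e,\bar e\pm w\in U_{11}$ with $\kappa(\bar e)\ne\{\kappa(\bar e+w)+\kappa(\bar e-w)\}/2$. Use the construction for $\beta=0$ and let $N\to\infty$. The total variation distance tends to zero. The accuracy of $f^*\equiv11$ equals the left side under $\bar e$, and tends in probability to the right side under the mixture. ∎

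## S4 The proof of Theorem 2: upper bounds

For $\beta=0$ and types II and III the bound is trivial, since the regret is bounded.

### S4.1 Preliminaries

Let $\beta>0$, and let $P_X$ be the covariate law. Let $\Pi_j$ be the $L^2(P_X)$ projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. Put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

The kernel $k_j(x,x')$ of $\Pi_j$ vanishes unless its arguments share a cube. It is bounded by $C2^{jm}$, because the density is bounded above and below. So the $\Pi_j$ are uniformly bounded on $L^\infty$, and Taylor's theorem gives
$$\|\varphi-\Pi_j\varphi\|_\infty\le C2^{-j\beta}\quad(j\ge-1),\qquad\varphi\in\{1,e_0,e_1\}.$$

Let $T_\varphi\in\{1,T_0,T_1\}$ be the score with conditional mean $\varphi$. Put $\hat\Pi_j\varphi(x)=\mathbb P_n\{k_j(x,X)T_\varphi\}$ and $\hat\Delta_j=\hat\Pi_j-\hat\Pi_{j-1}$. These estimators are unbiased, with variance at most $C2^{jm}/n$ at each $x$. Hence
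$$\mathbb E\{\hat\Delta_j\varphi(x)\}^2\le Ca_j^2,\qquad a_j=2^{-j\beta}+(2^{jm}/n)^{1/2}.\tag{S4}$$
Also, if $\Pi$ is one of the orthogonal projections $\Delta_j$ or $I-\Pi_j$ and $\psi$ is fixed, then
$$\mathbb P_n\{T_\varphi\,\Pi\psi(X)\}\ \text{ has mean }\int\psi\,\Pi\varphi\,dP_X\ \text{ and variance at most }C\|\psi\|_2^2/n.\tag{S5}$$

### S4.2 Types I and II

For type I, put $P_f(x)=D_{f(x)}$ and $\zeta=0$. This uses no knowledge of $P_X$.

For type II with $\beta>0$, choose $\epsilon>0$ so that distinct components of a region are more than $2\epsilon$ apart. On half of the sample compute $\hat e=\hat\Pi_je$, with $j$ fixed so that the bias is below $\epsilon/2$. By Chebyshev's inequality, $\zeta=P_X(|\hat e-e|>\epsilon)$ has mean at most $C/n$. Let $P_f(x)$ be the component of $D_{f(x)}$ nearest to $\hat e(x)$, with ties broken in a fixed order. Condition on this half.

In both cases $e(x)\in P_{f^*}(x)$ outside a set of probability $\zeta$. On the remaining data define
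$$\hat{\mathcal W}(f,f')=\mathbb P_nW_{P_f(X)P_{f'}(X)}(T),$$
and let $\mathcal W$ be its mean. Let $\hat f$ minimize $\sup_{f'}\hat{\mathcal W}(f',f)$ over $f\in\mathcal F$.

Each $W_{PP'}$ is affine, so $T$ may be replaced by $e(X)$ in $\mathcal W$. Lemma S3 then gives $\mathcal W(f^*,f)\ge\operatorname{Reg}(f)-C\zeta$ for every $f$. By antisymmetry, $\mathcal W(f,f^*)\le C\zeta$. With $\epsilon_n=\sup|\hat{\mathcal W}-\mathcal W|$,
$$\operatorname{Reg}(\hat f)\le C\zeta+\epsilon_n+\sup_{f'}\hat{\mathcal W}(f',\hat f)\le C\zeta+\epsilon_n+\sup_{f'}\hat{\mathcal W}(f',f^*)+n^{-1/2}\le2C\zeta+2\epsilon_n+n^{-1/2}.$$
By (S1), the expectation is at most $C\sqrt{v/n}$. ∎

### S4.3 Type III

**Lemma S5.** *Let $\beta>0$, and let $h$ have four continuous derivatives on the square. For every known bounded function $\phi$, there is an estimator of $\int\phi\,h(e)\,dP_X$ with mean absolute error at most $C\|\phi\|_2n^{-r}$. The constant does not depend on $\phi$.*

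*Proof.* Split the sample into four parts. Changing constants, we write $n$ for the size of each. On one part compute $\hat e=\hat\Pi_je$ with $2^j\asymp n^{1/(2\beta+m)}$, and project its values onto the square. The fourth-moment bound for an independent sum gives $\mathbb E|\hat e(x)-e(x)|^4\le Cn^{-4\beta/(2\beta+m)}$.

Replace $h\{e(x)\}$ by its cubic Taylor polynomial at $\hat e(x)$. The mean absolute error in the integral is at most $C\|\phi\|_2n^{-r}$. Conditionally on this part, the polynomial has known bounded coefficients, which we absorb into $\phi$. It thus suffices to estimate $\int\phi\,\varphi_1\varphi_2\varphi_3\,dP_X$ with $\varphi_1,\varphi_2,\varphi_3\in\{1,e_0,e_1\}$.

Expand each factor in the uniformly and absolutely convergent series $\sum_j\Delta_j\varphi$. Group the triples of indices by the last position at which the largest index occurs, and sum over that index. For each pair $i\le j$ this leaves at most six terms which, after reordering the factors, have the form
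$$J=\int\phi\,(\Delta_i\varphi_1)(\Delta_j\varphi_2)\,(I-\Pi_l)\varphi_3\,dP_X,\qquad l\in\{j-1,j\}.$$
Each satisfies $|J|\le C\|\phi\|_22^{-\beta(i+2j)}$.

Compute $\hat\Delta_i\varphi_1$ and $\hat\Delta_j\varphi_2$ on two further parts. On the last part set
$$\hat J=\mathbb P_n\big[T_{\varphi_3}\,(I-\Pi_l)\{\phi\,\hat\Delta_i\varphi_1\,\hat\Delta_j\varphi_2\}(X)\big].$$
This estimator is unbiased. Decompose its variance by integrating out the three parts in reverse order. By (S4) and (S5), the three contributions are at most $C\|\phi\|_2^2/n$ times $a_i^2a_j^2$, $a_i^22^{-2j\beta}$ and $2^{-4j\beta}$, respectively. Hence $\operatorname{var}\hat J\le C\|\phi\|_2^2a_i^2a_j^2/n$.

Estimate $J$ by $\hat J$ if $n^{-1/2}a_ia_j\le2^{-\beta(i+2j)}$, which holds for finitely many pairs, and by zero otherwise. The total mean absolute error is at most
$$C\|\phi\|_2\sum_{i\le j}\min\{2^{-\beta(i+2j)},\ n^{-1/2}a_ia_j\}.$$
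For $i\le j$,
$$n^{-1/2}a_ia_j\le n^{-1/2}2^{-\beta(i+j)}+2n^{-1}2^{-\beta i+jm/2}+n^{-3/2}2^{(i+j)m/2}.$$
We take the minimum with each of these three terms separately. The first contributes at most $Cn^{-1/2}$. The second contributes at most
$$C\sum_i2^{-\beta i}\sum_j\min(2^{-2\beta j},\,n^{-1}2^{jm/2})\le Cn^{-4\beta/(4\beta+m)}.$$
For the third, put $k=i+j$, so that $i+2j\ge3k/2$. Use $\min(x,x')\le x^{1-\lambda}(x')^\lambda$ with $\lambda=8\beta/(12\beta+3m)$. The contribution is at most
$$n^{-3\lambda/2}\sum_k(k+1)2^{k\{\lambda(3\beta+m)-3\beta\}/2}\le Cn^{-4\beta/(4\beta+m)},$$
where the series converges because $\lambda<3\beta/(3\beta+m)$. ∎

We now chain these estimators. For $0\le l\le L=\lceil\log_2n\rceil$, let $\mathcal F_l\subset\mathcal F$ be a $2^{-l}$-net under $P_X$. Take $\mathcal F_0=\{f_0\}$ and $\log|\mathcal F_l|\le Cl$, where constants may now depend on $v$. Give each $f\in\mathcal F_l$, $l\ge1$, a parent $f^-\in\mathcal F_{l-1}$ within distance $2^{1-l}$. Then
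$$V(f)-V(f^-)=\sum_a\int\phi_a\,h_a(e)\,dP_X,\qquad\phi_a=\mathbb I(f=a)-\mathbb I(f^-=a),\qquad\|\phi_a\|_2\le2^{1-l}.$$

At level $l$, split the sample into an odd number $b$ of blocks, with $\max(4,\log|\mathcal F_l|)\le b\le Cl$. For large $n$, Lemma S5 estimates each increment on each block with mean absolute error at most $\sigma_l=C2^{-l}(l/n)^r$. Take the median over blocks.

By Markov's inequality and independence, the median errs by more than $u\sigma_l$ with probability at most $2^bu^{-b/2}$. A union bound over $\mathcal F_l$ gives at most $(30/u)^{b/2}$. The largest error at level $l$ therefore has mean at most $C\sigma_l$.

Summing along the chains estimates $V(f)-V(f_0)$ uniformly over $\mathcal F_L$, with mean error at most $C\sum_l\sigma_l\le Cn^{-r}$. Let $\hat f$ maximize this estimate. Since $\mathcal F_L$ contains a classifier within distance $1/n$ of $f^*$, we obtain $\mathbb E\operatorname{Reg}(\hat f)\le Cn^{-r}$. ∎

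## S5 The proof of Theorem 3

(a) In Step 1, use the averages of $T_z\mathbb I(X=x_j)$ and $ZY\mathbb I(X=x_j)/p_1(X)$, each divided by $\max\{\mathbb P_n\mathbb I(X=x_j),\delta\}$. Clip $\hat e_z(x_j)$ to $[0,1]$. These estimates have mean absolute error at most $Cn^{-1/2}$. So does $\hat H$, because $\kappa$ is Lipschitz.

The true coefficient vector satisfies $H\mu=y$. Since $\hat\mu$ is a bounded minimizer,
$$\delta|\hat\mu-\mu|\le|H(\hat\mu-\mu)|\le2|\hat H\mu-\hat y|+C\|\hat H-H\|\le C(\|\hat H-H\|+|\hat y-y|).$$
Thus $\mathbb E|\hat\mu-\mu|\le Cn^{-1/2}$.

The adjustment in Step 2 at most doubles the error of $\hat{\mathcal D}$. So the scores are bounded and $|\hat\Lambda_g-\Lambda_g|\le C|\hat\mu-\mu|$. With the true scores, the objective in Step 4 has mean $V(f)$. By (S1), the fitted objective is therefore uniformly within $C\sqrt{v/n}$ of $V$ in expectation. This proves (a).

(b) Let $\hat\mu$ now collect the coefficients of both arms. The argument above gives $\mathbb E|\hat\mu-\mu|\le Cn^{-1/2}$. The policy $\rho(00,\cdot)$ is known. For any other label, $\hat\rho\ne\rho$ only where the contrast in (b) is within $C|\hat\mu-\mu|$ of zero. This event has conditional probability at most $C|\hat\mu-\mu|$.

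Conditionally on the first half, the two sample averages in Step 3 thus have bias at most $C|\hat\mu-\mu|$ and variance at most $C/n$. Both the true and the fitted denominators are at least $\delta$. This gives the bound on $\hat{\mathcal R}$. Replacing $\mathcal R$ by $\hat{\mathcal R}$ changes the objective uniformly by at most $C\max|\hat{\mathcal R}-\mathcal R|$, so the bound in (a) persists.

(c) Take $q\equiv1$, $Y_1=S_1(1+S_0)$ and $Y_0=S_0$. Give mass $1/4$ to each of two covariate values, with fixed positive strata probabilities and different ratios $\pi_{11}/\pi_{01}$. Spread the remaining mass uniformly over a cube. Assumption 3 then holds with fixed constants, whatever $e$ is on the cube.

On the cube, use the construction for $\beta=0$ in Section S3, with its labels $a$ and $b$. Let the two classifiers be optimal at the two atoms and equal to $a$ and $b$, respectively, on the cube. Apply Lemma S4 conditionally on which observations fall in the cube. The other observations have the same law under all the hypotheses, so the regret is bounded below by a constant. ∎

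## S6 The proof of Theorem 4

The model is a finite exponential family whose natural parameters are the contrasts of $\log u_z$. The map from natural parameters to marginals is a smooth diffeomorphism onto the interior of the product of simplices (Brown, 1986, Chapter 3). So each $\pi_g(e)$ is smooth on the compact convex set of allowed marginals.

*Upper bounds.* Section S4.3 applies with this set in place of the square and with the scores $\mathbb I(Z=z,S=i)/p_z(X)$. It gives the bound $Cn^{-r}$ for every $\Theta$.

If $\Theta$ is paired, the arms split into conditionally independent blocks, each a single arm or a pair of binary arms. A mode of $\pi$ is a mode in each block. The loss of accuracy from any label is at most the sum of its losses in the blocks, since $\prod x_i-\prod x_i'\le\sum(x_i-x_i')$ for $0\le x_i'\le x_i\le1$.

Use the loss $-e_z(g_z)$ for a single arm and the loss of Theorem 1 for a pair, and add over blocks. The total is minimized pointwise by $f^*$, and its excess dominates the regret. Up to a term free of the label, it is affine in $e$. Empirical minimization and (S1) give the bound $C\sqrt{v/n}$.

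*Walls.* Let $a=(i,t)$ and $b=(i',t)$ be strata that differ only in arm $z$, where $t$ lists the other responses. Put $\vartheta(t')=\Theta(i,t')/\Theta(i',t')$. Consider the natural parameters at which $a$ and $b$ are the only modes. They form a convex, relatively open subset of the hyperplane defined by
$$u_z(i')=\vartheta(t)u_z(i).\tag{S6}$$
This subset is nonempty, as one sees by making $u$ small at all levels not used by $a$ or $b$.

Its image in the space of marginals is a connected smooth hypersurface, which we call a *wall*. Near any point of a wall, $F=\pi_a-\pi_b$ has nonzero gradient and satisfies (S2). The first construction in Section S3 gives the lower bound $cn^{-1/2}$.

Suppose some wall lies in no hyperplane. Its second fundamental form is then nonzero at some point, so a tangent vector $w$ there has $w^\top\nabla^2F\,w\ne0$. The computation in Case 1 of Lemma S2 gives (S3). The constructions of Section S3 then give the lower bound $cn^{-r}$, using a fixed small value of the curve parameter when $\beta=0$. They stay in the model if $\epsilon_0$ is small enough.

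*If every wall lies in a hyperplane, then $\Theta$ is paired.* Fix a wall as above. An affine function of the marginals is the expectation of an additive function $\alpha(g)=\sum_z\alpha_z(g_z)$. So for some additive $\alpha\not\equiv0$,
$$\sum_g\Theta(g)\alpha(g)\prod_{z'}u_{z'}(g_{z'})=0$$
on a nonempty relatively open subset of (S6). Substitute (S6) and compare coefficients of the resulting polynomial in the free variables. For every $t'$,
$$\alpha(i'',t')=0\quad(i''\ne i,i'),\qquad\vartheta(t')\alpha(i,t')+\vartheta(t)\alpha(i',t')=0.$$
By additivity, $\alpha(i,t')-\alpha(i',t')$ is a constant $\lambda$. It is nonzero, since otherwise these equations give $\alpha\equiv0$. Hence
$$\alpha(i,t')=\frac{\lambda\,\vartheta(t)}{\vartheta(t')+\vartheta(t)}.\tag{S7}$$

Suppose arm $z$ has a third level $i''$. Then $\alpha(i'',\cdot)=0$ and additivity make $\alpha(i,\cdot)$ constant, so $\vartheta$ is constant. This holds for all pairs of levels. Thus arm $z$ enters no interaction in $\log\Theta$.

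Suppose instead that arm $z$ is binary and $\vartheta$ takes two values $c_1<c_2$. Apply (S7) to two walls with $\vartheta(t)=c_1$ and $\vartheta(t)=c_2$. It shows that $x=1/(\vartheta+c_1)$ and $1/(\vartheta+c_2)$ are both additive in $t'$. The second equals $\Psi(x)$, where $\Psi(x)=x/\{1+(c_2-c_1)x\}$ is strictly concave for $x>0$.

If $x$ depended on two arms, varying their levels would give four values $x_0$, $x_0+\delta_1$, $x_0+\delta_2$ and $x_0+\delta_1+\delta_2$, with $\delta_1,\delta_2>0$. Strict concavity gives
$$\Psi(x_0+\delta_1+\delta_2)-\Psi(x_0+\delta_1)-\Psi(x_0+\delta_2)+\Psi(x_0)<0,$$
which contradicts additivity. So $\vartheta$ depends on at most one other arm.

In the log-linear expansion of $\Theta$, each binary arm therefore enters at most one interaction, which has order two, and no other arm enters any. Hence $\Theta$ is paired. ∎
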